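# The Exact Value of a Known Horizon in Rising Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rising bandit, arms improve as they are pulled, so the best arm depends on the horizon $T$. Song et al. (2026) showed that one algorithm that knows $T$ dominates one that does not on a class of noiseless instances. We determine the worst-case value of knowing $T$ over all algorithms and all instances. For any form of partial knowledge of the horizon, one black-box wrapper converts every horizon-aware algorithm into a policy that uses only that knowledge. On every instance, the expected regret grows by at most the value of an explicit finite game, and this bound is optimal. With no knowledge of $T$, the total regret $\sum_T \mathrm{Reg}(T)/(T(T+1))$ grows by at most $2-\ln 2$, whatever the number of arms or the noise, and this constant is sharp. With $b$ bits about $T$, the worst-case loss is $\Theta(b4^{-b})\,\mathbb E T$. Finally, the minimax total regret over all concave instances with $K$ arms is $\ln K+O(1)$, with or without the horizon.

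## 1 Introduction

Rising bandits describe the allocation of a training budget among learners that improve with use, as in online model selection. An early peaker is the right choice for a small budget and a late bloomer for a large one. It is therefore natural to ask how much is gained by knowing the budget $T$.

Song et al. (2026) study this question through the horizon-aware algorithm CURE-UCB. On noiseless linear-then-flat (LTF) instances it is never worse than the horizon-agnostic R-ed-UCB, and for each large $T$ it is better by $\Omega(T)$ on some instance. This compares two particular algorithms, and the separating instance is chosen after $T$. It also treats the horizon as either known or unknown, whereas budgets are often forecast or announced late.

A general answer must account for two uses of the horizon. It tells a learner who knows the reward curves which arm to play. It can also shape the entire exploration strategy of a learner who does not know them. We prove that, in the worst case, the second use adds nothing to the first. The reason is that a run of any algorithm can be paused, cut short or prolonged much like a single rising arm.

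Our contributions are the following.

- We give a wrapper that removes the need to know $T$ from any algorithm (Section 4). We prove that its additive cost is optimal for every horizon model, including priors, forecasts and advance notice (Section 5.1).
- We show that the horizon is worth exactly $2-\ln 2\approx1.307$ in total regret (Section 5.2). We also determine, up to constants, the value of each bit of information about it (Section 5.3). Both lower bounds hold on LTF instances.
- We give a horizon-agnostic policy whose total regret on every concave instance is at most $\ln K+O(1)$. No horizon-aware algorithm improves on this in the worst case, and CURE-UCB can incur $\Omega(K)$ (Section 5.4).

## 2 Related work

Heidari et al. (2016) identified the optimal policy for known rising curves, and Metelli et al. (2022) introduced R-ed-UCB for noisy concave curves. At a fixed horizon the worst-case regret is linear (Fiandri et al., 2024), so the known bounds for concave curves depend on the instance. Besides Song et al. (2026), the closest work is Amichay and Mansour (2025). For linear curves they prove that the minimax regret is $\tilde\Theta(K^{3/5}T^{4/5})$ when $T$ is known and $\Omega(T)$ when it is not.

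Other work removes the horizon by doubling. For concave curves this preserves the competitive ratio up to a constant (Blum and Ravichandran, 2025; Li, 2026), but a constant factor in reward conceals regret of order $T$. Besson and Kaufmann (2018) study which regret bounds doubling preserves in classical bandits, and Luo and Schapire (2014) study random horizons in online learning.

We borrow several ideas. Planning with known curves resembles multislope ski rental, where randomly shifted geometric phases are a standard tool (Lotker et al., 2008). Sending a phase index modulo $m$ comes from online bidding with advice (Angelopoulos et al., 2020). Our replay step is a weighted form of recommending a random past play (Bubeck et al., 2009). The index in Section 5.4 modifies that of R-ed-UCB.

## 3 Problem Formulation

There are $K$ arms. The $n$-th pull of arm $i$ returns $X_i(n)$. These variables are independent, with means $\mu_i(n)\in[0,1]$ and increments $\gamma_i(n)=\mu_i(n+1)-\mu_i(n)\ge0$.

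An instance $\mu$ is *noiseless* if $X_i(n)=\mu_i(n)$, and *concave* if each $\gamma_i$ is nonincreasing. It is *LTF* if $\mu_i(n)=\min\{b_i,a_in\}$, where we do not require $b_i/a_i$ to be an integer. Only Section 5.4 assumes concavity or restricts the noise.

**Regret.** Let $V(\pi,T)$ be the expected reward of a policy $\pi$ in its first $T$ rounds, and let $F_i(n)=\sum_{k\le n}\mu_i(k)$. For a known horizon, a single arm is optimal (Heidari et al., 2016). Thus
$$\mathrm{Reg}_\mu(\pi,T)=\mathrm{OPT}(T)-V(\pi,T),\qquad \mathrm{OPT}(T)=\max_iF_i(T).$$
A *horizon-aware algorithm* is an arbitrary family $A=(A_s)_{s\ge1}$ of randomized policies, and we write $\mathrm{Reg}_\mu(A,T)=\mathrm{Reg}_\mu(A_T,T)$. A *horizon-agnostic policy* is one policy used for every $T$.

**Definition 3.1 (Horizon model).** A horizon model $\mathcal M$ is a finitely supported law of $(T,Z_1,\dots,Z_T)$, independent of the rewards. An $\mathcal M$-policy knows this law and sees the signal $Z_t$ before round $t$. We write $\nu(s)=\mathbb P(T=s)$ and fix an integer $H$ with $T\le H$.

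With constant signals, only the law of $T$ is known. The signal $Z_1$ may be a noisy forecast, and $Z_t=\mathbf 1\{T\le t+L\}$ gives $L$ rounds of notice. To evaluate one instance at all horizons together, we use the following quantity.

**Definition 3.2 (Total regret).** With $\nu_0(T)=1/(T(T+1))$, let
$$J_\mu(\pi)=\sum_{T\ge1}\nu_0(T)\,\mathrm{Reg}_\mu(\pi,T),$$
and define $J_\mu(A)$ in the same way.

This is the regret per round summed on a logarithmic scale of horizons, so every doubling of the budget counts about equally. It is also the expected regret when $\mathbb P(T\ge t)=1/t$.

## 4 Algorithm

The wrapper guesses the horizon in every round and advances a copy of the algorithm built for that guess. A *guessing rule* $G$ chooses the guess $G_t$ from $Z_1,\dots,Z_t$ and its own randomness. It ignores the rewards.

> **Algorithm 1: Guess-and-Replay**
>
> **Input:** an algorithm $A$, a guessing rule $G$, and a distribution $q^s$ on $[s]$ for each $s$.
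>
> Keep one copy of each $A_s$, and record all rewards. In round $t$, let $s=G_t$.
>
> 1. If the copy of $A_s$ has made fewer than $s$ moves, pull the arm $i$ that it requests next. If this is its $n$-th request for arm $i$, give it the recorded value $X_i(n)$.
> 2. Otherwise draw $k\sim q^s$, and pull the arm that the copy chose in its $k$-th move.

### 4.1 The Replay Distribution

Let $r^s_k$ be the expected reward in round $k$ when $A_s$ runs alone. The following two lemmas are proved in Appendix A.

**Lemma 4.1.** Condition on the horizon, the signals and the guesses. The expected reward in the $n$-th round with guess $s$ is at least $r^s_n$ if $n\le s$, and at least $\sum_kq^s_kr^s_k$ if $n>s$.

**Lemma 4.2.** Let $w_1\ge w_2\ge\dots\ge0$ be summable, and let $p\ge0$ and $s\ge1$. There is a distribution $q$ on $[s]$ such that the numbers $W_k=w_k+q_k\sum_{n>s}w_n$ satisfy
$$\sum_{k\le s}(p-W_k)_+\le\max_{0\le d\le s}\Big(p(s-d)-\sum_{n>d}w_n\Big)_+ .$$

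**Remark: comparison with doubling.** The late moves of a run are the ones that an unknown horizon cuts off, and they may carry most of its reward. The usual doubling argument accepts this loss. Guess-and-Replay recovers it in expectation, by repeating those moves whenever a run receives more time than planned.

## 5 Analysis

### 5.1 The Value of the Horizon in Every Horizon Model

For a guessing rule with values in $[H]$, let $N_s$ be the number of rounds $t\le T$ with $G_t=s$. Define
$$\Gamma(\mathcal M)=\min_G\ \sum_{s=1}^H\ \max_{d\in\{0,\dots,H\}}\Big\{\nu(s)(s-d)_+-\mathbb E(N_s-d)_+\Big\}.\tag{1}$$
Each summand is nonnegative, as $d=H$ shows. No bandit appears in this definition.

**Theorem 5.1 (Exact value of the horizon).** Let $\mathcal M$ be any horizon model.

(a) There are $G$ and $(q^s)$, depending only on $\mathcal M$, such that for every algorithm $A$ the policy $\pi$ of Algorithm 1 satisfies, on every instance $\mu$,
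$$\mathbb E\,\mathrm{Reg}_\mu(\pi,T)\le\mathbb E\,\mathrm{Reg}_\mu(A,T)+\Gamma(\mathcal M).$$

(b) There is a noiseless instance on which every $\mathcal M$-policy, even one that knows the instance, has expected regret at least $\Gamma(\mathcal M)$.

(c) The constant in (a) cannot be lowered even if the instances are restricted to noiseless concave ones and $\pi$ may be any $\mathcal M$-policy.

An algorithm that knows both the curves and $T$ has zero regret. Hence (a) and (b) say that $\Gamma(\mathcal M)$ is both the worst-case value of the horizon for known curves and its worst-case value for arbitrary learning algorithms. The proof is in Appendix B, together with that of the following bound.

**Corollary 5.2.** $\Gamma(\mathcal M)\le\frac12\,\mathbb E\big|T-\mathbb E[T\mid Z_1]\big|$.

Every known-horizon guarantee, including those of Song et al. and of Amichay and Mansour, therefore holds in expectation for a forecast horizon. The cost is at most half the mean forecast error.

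### 5.2 No Knowledge of the Horizon

**Theorem 5.3 (The horizon is worth $2-\ln2$).**

(a) For every horizon-aware algorithm $A$ there is an explicit horizon-agnostic policy $\pi$ such that, on every instance,
$$J_\mu(\pi)\le J_\mu(A)+2-\ln2 .$$

(b) For every $\delta>0$ there is a noiseless LTF instance on which every horizon-agnostic policy, even one that knows the instance, has $J_\mu(\pi)\ge2-\ln2-\delta$.

Part (a) is a converse to the dominance theorem of Song et al. Knowing the horizon can be worth $\Omega(T)$ at a given $T$. On a fixed instance, however, the net advantage per round, summed over all scales of $T$, is at most a universal constant. The proof is in Appendix C.

### 5.3 A Few Bits of the Horizon

An *$m$-message scheme* consists of an encoder, which maps $T$ to one of $m$ messages before the first round, and a policy that sees the message. The two may share randomness. Neither knows the instance.

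**Theorem 5.4.** Let $m\ge4$, and let $A$ be any horizon-aware algorithm.

(a) For every finitely supported law of $T$, some $m$-message scheme $\pi$ satisfies, on every instance,
$$\mathbb E\,\mathrm{Reg}_\mu(\pi,T)\le\mathbb E\,\mathrm{Reg}_\mu(A,T)+\frac{17\ln m}{m^2}\,\mathbb ET .$$

(b) For every prior on instances and every $H$, some $m$-message scheme has prior-averaged regret at most that of $A$ plus $17\,T\ln m/m^2$, simultaneously for all $T\le H$.

(c) For some law of $T$ and some noiseless LTF instance, every $m$-message scheme has expected regret $\Omega(\ln m/m^2)\,\mathbb ET$, even if it is designed for that instance.

The bounds do not depend on the range of $T$. In general, then, the message does not even identify the order of magnitude of the horizon. The proof, in Appendix D, solves the problem for known curves and transfers the solution by Theorem 5.1.

### 5.4 Minimax Total Regret for Concave Rewards

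We finally compare the cost of not knowing the horizon with the cost of not knowing the curves.

**Theorem 5.5.** Suppose the rewards are $\sigma^2$-subgaussian with $\sigma$ known. There is a horizon-agnostic policy with
$$J_\mu(\pi)\le\ln K+O(1+\sigma)$$
on every concave instance. Conversely, every horizon-aware algorithm has $J_\mu(A)\ge\ln K-\frac32$ on some noiseless concave instance.

Linear regret is unavoidable when the instance is chosen for the horizon. On each fixed instance, however, the horizons at which this policy has regret at least $\varepsilon T$ satisfy $\sum 1/(T+1)\le(\ln K+O(1+\sigma))/\varepsilon$.

**Proposition 5.6.**

(a) The noiseless version of CURE-UCB has total regret $\Omega(K)$ on some LTF instance.

(b) Without concavity, $\sup_\mu J_\mu(A)=\infty$ for every $A$, already for two noiseless arms.

Both results are proved in Appendix E.

## 6 Conclusion

The worst-case value of the horizon in rising bandits equals its value in a planning problem with known curves, and one wrapper attains it for every algorithm.

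The guarantees of the wrapper average over the horizon or, in Theorem 5.4(b), over instances. They do not preserve a regret rate at each horizon on each instance. The lower bounds on the value of the horizon use many arms, and the exact constants for fixed $K$ remain open. So does the complexity of computing (1).

## Appendix A: Proof of Lemmas

**Lemma 4.1.** Run $A_s$ alone on the table $(X_i(n))$, with the random seed of its copy. Suppose that its $k$-th move is the $n_k$-th pull of arm $i_k$. Then $r_k^s=\mathbb E\mu_{i_k}(n_k)$, and this run is independent of the horizon, the signals, the guesses and the draws from $q^s$.

Every request of the copy causes a real pull, so the entry it needs has always been recorded. The copy therefore makes exactly the moves of this run. When move $k$ is made or replayed, the real pull count of $i_k$ is at least $n_k$. The pull reveals a fresh entry of the table, whose mean is at least $\mu_{i_k}(n_k)$ by monotonicity. Taking expectations proves the lemma. Additional pulls made in other rounds do not affect the argument. ∎

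**Lemma 4.2.** Let $d$ be the number of $k\le s$ with $w_k\ge p$. If $d=s$, the left side is zero for any $q$. Otherwise put $D=\sum_{d<k\le s}(p-w_k)>0$ and $q_k=(p-w_k)_+/D$. The left side then equals
$$\Big(D-\sum_{n>s}w_n\Big)_+=\Big(p(s-d)-\sum_{n>d}w_n\Big)_+.\qquad∎$$

## Appendix B: Proof of Theorem 5.1 and Corollary 5.2

**(a)** Guessing rules are mixtures of finitely many deterministic rules, so some $G$ attains (1). For each $s$, take $q^s$ from Lemma 4.2 with $p=\nu(s)$ and $w_n=\mathbb P(N_s\ge n)$. Then $\sum_{n>d}w_n=\mathbb E(N_s-d)_+$.

By Lemma 4.1 and $r_k^s\in[0,1]$, the expected reward from rounds with guess $s$ is at least
$$\sum_{k\le s}W_kr_k^s\ge\nu(s)V(A_s,s)-\sum_{k\le s}(\nu(s)-W_k)_+ .$$
By Lemma 4.2, the last sum is at most the $s$-th summand of (1). Summing over $s$ proves (a).

**(b)** By the minimax theorem there are distributions $\lambda_s$ on $\{0,\dots,H\}$ such that the functions $F_s(n)=\sum_d\lambda_s(d)(n-d)_+$ satisfy
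$$\sum_s\nu(s)F_s(s)-\sum_s\mathbb EF_s(N_s)\ge\Gamma(\mathcal M)\quad\text{for every }G.\tag{2}$$
The increments $\mu_s(n)=F_s(n)-F_s(n-1)=\lambda_s(\{d<n\})$ are nondecreasing and lie in $[0,1]$. They define a noiseless instance with $H$ arms. An $\mathcal M$-policy on this instance is a guessing rule, and its expected reward is $\sum_s\mathbb EF_s(N_s)$. Since $\mathrm{OPT}(s)\ge F_s(s)$, (2) proves (b).

**(c)** We simulate the instance of (b) by chains of constant arms. Fix $\delta>0$ and a large $K$. Draw a uniform injection $\alpha:[H]^2\to[K]$ subject to $\alpha(s,1)=s$. Arm $\alpha(s,k)$ pays a constant in $[0,1]$ within $\delta$ of $\mu_s(k)$. For $k<H$, this constant is a fixed injective function of $\alpha(s,k+1)$. All other arms pay zero. The policy $A_s$ follows chain $s$ and earns at least $F_s(s)-\delta H$.

Consider any $\mathcal M$-policy. Call a pull of $\alpha(s,k)$ with $k\ge2$ *lucky* if $\alpha(s,k-1)$ has not yet been pulled. Until the first lucky pull, the unrevealed addresses are uniform among at least $K-3H$ arms. A lucky pull therefore occurs with probability at most $H^3/(K-3H)$. If none occurs, the $n$-th pull on chain $s$ pays at most $\mu_s(n)+\delta$.

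Naming the chain of each pull, and naming chain 1 for arms on no chain, is a guessing rule with $\alpha$ as part of its randomness. By (2), averaged over $\alpha$, the policy earns less than $A$ by at least
$$\Gamma(\mathcal M)-2\delta H-\frac{H^4}{K-3H}.$$
Let $\delta\to0$ and $K\to\infty$. ∎

**Corollary 5.2.** Draw one guess from the law of $T$ given $Z_1$, and keep it throughout. Put $M=\mathbb E[T\mid Z_1]$. Jensen's inequality gives
$$\mathbb E(N_s-d)_+=\mathbb E\big[\mathbb P(T=s\mid Z_1)(T-d)_+\big]\ge\mathbb E\big[\mathbf 1\{T=s\}(M-d)_+\big].$$
The $s$-th summand of (1) is thus at most $\mathbb E[\mathbf 1\{T=s\}(T-M)_+]$. These bounds sum to $\mathbb E(T-M)_+=\frac12\mathbb E|T-M|$. ∎

## Appendix C: Proof of Theorem 5.3

### C.1 Upper bound

**The guessing rule.** Let $\ell_n=\sum_{k\le n}1/k$, with $\ell_0=0$. Draw $U$ uniformly from $[0,2)$, and cut the real line into blocks $[u,u+2)$ with $u\in U+2\mathbb Z$.

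In round $t$, draw $\xi_t$ uniformly from $[\ell_{t-1},\ell_t)$, and let $u$ be the left end of the block containing it. If $u<1-\ln2$, make no guess and pull arm 1. Otherwise guess the $s\ge1$ for which
$$\ell_s-\ln2\le u<\ell_{s+1}-\ln2 .$$
A guess $s$ in round $t$ implies $\ell_s-\ell_t<\ln2$. Since $\ell_{2t+1}-\ell_t\ge\ln2$, it follows that
$$s\le2t.\tag{3}$$

**Weights.** Give round $t$ the weight $1/t$, which is the length of its interval. The block containing a fixed point $x$ starts at a uniform point of $(x-2,x]$. Integrating over $x\ge0$, the rounds without a guess have expected weight $(1-\ln2)+1=2-\ln2$.

Fix $s$. At most one block carries the guess $s$, and one does with probability $1/(2(s+1))$. Given such a block, its rounds have expected weight 2. Let $w_n$ be the expected weight of the $n$-th round with guess $s$, counting zero if there is none. Then $w_n$ is nonincreasing and, using (3),
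$$\sum_nw_n=\frac1{s+1}=s\,\nu_0(s),\qquad w_1\le\frac1{2(s+1)}\cdot\frac2s=\nu_0(s).$$
Take $q^s$ from Lemma 4.2 with $p=\nu_0(s)$. The right side of that lemma is zero, so $W_k\ge p$ for all $k$. Since $\sum_kW_k=sp$, every $W_k$ equals $\nu_0(s)$.

**Regret.** Let $b=\sup_{i,n}\mu_i(n)$, and let $y_t$ be $b$ minus the expected reward of $\pi$ in round $t$. Conditionally on the guesses, these losses lie in $[0,1]$. By (3), the rounds up to any $H$ use guesses at most $2H$. Lemma 4.1 therefore gives
$$\sum_{T\le H}\nu_0(T)\big(bT-V(\pi,T)\big)\le\sum_{t\le H}\frac{y_t}t\le2-\ln2+\sum_{s\le2H}\nu_0(s)\big(bs-V(A_s,s)\big).$$
Subtracting $\sum_{T\le H}\nu_0(T)(bT-\mathrm{OPT}(T))$ yields
$$\sum_{T\le H}\nu_0(T)\mathrm{Reg}_\mu(\pi,T)\le2-\ln2+J_\mu(A)+\sum_{H<T\le2H}\frac{b-\mathrm{OPT}(T)/T}{T+1}.$$
The last sum tends to zero as $H\to\infty$, because $\mathrm{OPT}(T)/T\to b$. ∎

### C.2 An LTF family

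Take $\eta,\varepsilon>0$ and integers $T_0<H$ such that $\rho(t)=\eta+\varepsilon\ln(t/T_0)$ satisfies $\rho(H)\le1$. For each integer $s\in[T_0,H]$, include the arm
$$\mu_s(n)=\rho(s)\min\{1,n/c_s\}.$$
Choose $c_s$, by continuity, so that the shortfalls $\delta_n=\rho(s)-\mu_s(n)$ sum to $\varepsilon s$. Since $\sum_{n\ge1}(1-n/c)_+$ lies between $(c-1)/2$ and $c/2$,
$$2\varepsilon s\le\rho(s)c_s\le2\varepsilon s+1.\tag{4}$$
Moreover $F_s(n)\ge\rho(s)n-\varepsilon s$, with equality for $n\ge c_s$. Hence, for $T_0\le T\le H$,
$$\mathrm{OPT}(T)\ge\Phi(T):=(\rho(T)-\varepsilon)T.\tag{5}$$

### C.3 Lower bound

Fix $\theta\in(0,1/20)$. Put $\eta=2\theta$ and $g=2-\ln2+\ln(1-7\theta)\in(0,2)$. Choose $\varepsilon<1$ so small that
$$\varepsilon\big(2+\ln(1/(\theta\varepsilon))\big)\le\theta^3.$$
Then choose $T_0$ so large that $\theta\varepsilon T_0\ge2$ and $2+\ln s\le\theta s$ for all $s\ge T_0$. Let $H=\lfloor T_0e^{(1-\eta)/\varepsilon}\rfloor$.

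The instance is noiseless, so it suffices to consider a fixed sequence of pulls. Write $r_t$ for its rewards, $V(T)$ for their partial sums, and $\tau_t=\max\{t,T_0\}$. No reward exceeds $\rho(H)$, so for $T\ge H$ the regret is at least $\Phi(H)-V(H)$. Therefore
$$J_\mu(\pi)\ge\sum_{T=T_0}^{H-1}\nu_0(T)\big(\Phi(T)-V(T)\big)+\frac{\Phi(H)-V(H)}H\ge\sum_{t\le H}\frac{\rho(\tau_t)-r_t}{\tau_t}-2\varepsilon.\tag{6}$$
The second step is summation by parts. It uses $\Phi(T_0)/T_0=\eta-\varepsilon$ and, since $\Phi'=\rho$, the bound $\Phi(t)-\Phi(t-1)\ge\rho(t)-\varepsilon/(t-1)$.

**Claim.** The numbers $z_t=(\rho(\tau_t)-r_t-\varepsilon g)/\tau_t$ satisfy $\sum_{t\le H}z_t\ge-\theta^3$.

Suppose that round $t$ is the $n$-th pull of arm $s$. Then
$$\tau_tz_t=\delta_n-\varepsilon v_t,\qquad v_t=g+\ln(s/\tau_t).$$
If $n>\theta c_s$, then (4) gives $\tau_t\ge n>\theta\varepsilon s$, so $\varepsilon v_t\le\theta^3$. There are four types of pull.

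1. $n\le\theta c_s$. Here $r_t\le\theta$, $\rho(\tau_t)\ge2\theta$ and $\varepsilon g\le\theta$, so $z_t\ge0$.
2. $\theta c_s<n\le(1-\theta)c_s$. Here $\delta_n\ge2\theta^2$, so $z_t\ge(1-\theta)\delta_n/\tau_t\ge0$.
3. $n>(1-\theta)c_s$ and $t\le T_0$. Here $z_t\ge-\theta^3/T_0$. Over all arms, these pulls contribute at least $-\theta^3$.
4. $n>(1-\theta)c_s$ and $t>T_0$.

It remains to show that, for each arm $s$, types 2 and 4 together contribute a nonnegative amount. Let $t^*$ be the round of its first pull of type 4, and let $v=v_{t^*}$. If there is no such pull, or if $v\le0$, all the terms are nonnegative. Otherwise, comparison with an integral shows that type 4 contributes at least
$$-\varepsilon\sum_{t\ge t^*}\frac{(v-\ln(t/t^*))_+}{t}\ge-\varepsilon\Big(\frac v{t^*}+\frac{v^2}2\Big)\ge-\varepsilon\Big(\frac{\theta s}{t^*}+\frac{v^2}2\Big).$$
All pulls of type 2 precede $t^*$. By (4), their shortfalls sum to at least
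$$\varepsilon s-\rho(s)(2\theta c_s+1)\ge(1-5\theta)\varepsilon s.$$
Since $s/t^*=e^{v-g}$, the two types together contribute at least
$$\varepsilon\Big((1-7\theta)e^{v-g}-\frac{v^2}2\Big)=\varepsilon\Big(2e^{v-2}-\frac{v^2}2\Big)\ge0,$$
where we used $e^{v/2-1}\ge v/2$. This proves the claim.

Finally, $\sum_{t\le H}1/\tau_t\ge(1-\eta)/\varepsilon$ and $2\varepsilon\le\theta^3$. So (6) and the claim give $J_\mu(\pi)\ge g(1-2\theta)-2\theta^3$. This tends to $2-\ln2$ as $\theta\to0$. ∎

## Appendix D: Proof of Theorem 5.4

**(a)** Minimize the objective of (1) over mixtures of pairs consisting of a deterministic encoder and a deterministic guessing rule. Each mixture defines a horizon model, whose first signal is the drawn pair together with the message. By Theorem 5.1(a), some $m$-message scheme has excess regret at most this minimum on every instance.

By the minimax argument that gave (2), there is a noiseless $H$-armed instance on which every pair has expected regret at least this minimum. It therefore suffices to construct, for any *known* noiseless instance, a pair with regret at most $T(16\ln m+1)/m^2$ at every $T\le H$.

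Let $i(T)$ be an optimal arm for horizon $T$, and put $a_T=\mu_{i(T)}(T)$. Monotonicity gives $F_{i(T)}(n)\ge\mathrm{OPT}(T)+a_T(n-T)$ for all $n\ge0$. Consequently, for $s<T$,
$$a_s(T-s)\le\mathrm{OPT}(T)-\mathrm{OPT}(s)\le a_T(T-s).$$
Thus $a_T$ is nondecreasing, and
$$\Psi(T)=\frac m4\Big(a_T+\frac{\ln T}{\ln m}\Big)$$
is increasing. The level sets of $\lfloor\Psi\rfloor$ are intervals, which we call cells.

The message is $\lfloor\Psi(T)\rfloor\bmod m$. In round $t$, the learner finds the first cell with this residue whose last element is at least $t$. It pulls $i(s)$, where $s$ is the first element of that cell.

Now let $s$ be the first element of the cell containing $T$. Since $\Psi(T)-\Psi(s)<1$,
$$a_T-a_s\le\frac4m,\qquad T-s\le T\ln\frac Ts\le\frac{4T\ln m}m.$$
Let $t_0$ be the last element of the previous cell with the same residue, or $0$ if there is none. If $t_0>0$, then $\Psi(T)-\Psi(t_0)>m-1$. This gives $\ln(T/t_0)/\ln m\ge4(m-1)/m-1\ge2$. In either case $t_0\le T/m^2$.

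The learner earns at least $F_{i(s)}(T-t_0)\ge\mathrm{OPT}(s)+a_s(T-s)-t_0$. Its regret is therefore at most
$$(a_T-a_s)(T-s)+t_0\le T\,\frac{16\ln m+1}{m^2}.$$

**(b)** To each scheme associate the vector of its prior-averaged excess regrets divided by $T$, for $T\le H$. These vectors form a bounded convex set. For any probability vector $\lambda$, apply the proof of (a) with $\nu(T)\propto\lambda(T)/T$. This gives a vector whose $\lambda$-average is at most $(16\ln m+1)/m^2$. By the minimax theorem, some point in the closure of the set satisfies this bound in every coordinate. The bound is strictly below $17\ln m/m^2$, which proves (b).

**(c)** We may assume that $m$ is large, since additional messages only help. Use the family of Appendix C.2 with $\eta=2/3$, $\varepsilon=1/(3\ln m)\le1/20$ and $H=mT_0$. Put $\kappa=\ln m/(14m)$. Take $T_0\ge1/\kappa$ large enough that every $c_s\ge10$, and let $\nu(T)\propto T^{-2}$ on $[T_0,H]$.

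Fix a sequence of pulls. Let $N_s$ be its pull counts at time $T$, and put $x_s=N_s/T$ and $\psi(u)=u-1-\ln u$. If $N_s\ge c_s$, then
$$N_s(\rho(T)-\varepsilon)-F_s(N_s)=\varepsilon N_s\big(\ln(1/x_s)+\psi(s/N_s)\big).$$
If $N_s<c_s$, then $F_s(N_s)\le0.55N_s$, and the left side is at least $\varepsilon N_s$. By (5),
$$\frac{\mathrm{Reg}(T)}T\ge\varepsilon\sum_{s:N_s>0}x_s\min\big\{1,\ \ln(1/x_s)+\psi(s/N_s)\big\}.\tag{7}$$

Call $T$ *good* if $\mathrm{Reg}(T)\le\varepsilon\kappa^2T$. Then (7) gives $\sum_sx_s(1-x_s)\le\kappa^2$, so some *dominant* arm $s$ has $x_s\ge1-\kappa^2$. For this arm, (7) also gives $\psi(s/N_s)\le2\kappa^2$. We have $\psi(e^v)\ge v^2/3$ for $v\ge-1$, and $\psi(e^v)\ge1/e$ otherwise. Hence
$$|\ln(s/T)|\le\sqrt6\,\kappa+2\kappa^2\le3\kappa.$$

If $T<T'$ are both good, the dominant arm at $T$ has at least $T/2\ge T'/(2m)>\kappa^2T'$ pulls. It must therefore also be dominant at $T'$. All good horizons thus lie within a factor $e^{3\kappa}$ of one value $s$, and they satisfy $\sum1/T\le6\kappa+1/T_0\le7\kappa$.

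Once its randomness is fixed, a scheme uses at most $m$ sequences of pulls. Their good horizons satisfy $\sum1/T\le7\kappa m=\frac12\ln m$, whereas $\sum_{T=T_0}^H1/T\ge\ln m$. Since $T\nu(T)\propto1/T$,
$$\mathbb E\,\mathrm{Reg}\ge\tfrac12\varepsilon\kappa^2\,\mathbb ET=\Omega(\ln m/m^2)\,\mathbb ET.\qquad∎$$

## Appendix E: Proof of Theorem 5.5 and Proposition 5.6

**The policy.** Pull each arm three times. In round $t>3K$, put $n=\lceil t/K\rceil$. For an arm $i$ with $k$ previous pulls, let $h=\lfloor k/3\rfloor$. Let $\hat u$ and $\hat v$ be the averages of $X_i(l)$ over $h<l\le2h$ and over $2h<l\le3h$, respectively. Pull an arm $I_t$ that maximizes
$$B_i=\hat v+\frac nh(\hat v-\hat u)+\beta,\qquad\beta=\sigma\Big(1+\frac{2n}h\Big)\sqrt{\frac{2\ln(nh^2)}h}.$$
The essential change from R-ed-UCB is that the index extrapolates to $t/K$ pulls instead of $t$.

**Upper bound.** Call the pair $(i,h)$ *$n$-accurate* if both averages are within $\sigma\sqrt{2\ln(nh^2)/h}$ of their means. This fails with probability at most $4/(nh^2)$.

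For $2h<l\le3h$, monotonicity and concavity give
$$\mu_i(n)\le\mu_i(l)+\frac nh\big(\mu_i(l)-\mu_i(l-h)\big)\le\mu_i(k+1)+n\gamma_i(h).$$
An $n$-accurate pair therefore satisfies $\mu_i(n)\le B_i\le\mu_i(k+1)+n\gamma_i(h)+2\beta$.

Let $\mu^*(t)=\max_i\mu_i(t)$, and let $r_t\le\mu^*(t)$ be the mean of the pull made in round $t$. Since $\mathrm{OPT}(T)\le\sum_{t\le T}\mu^*(t)$,
$$J_\mu(\pi)\le\mathbb E\sum_t\frac{\mu^*(t)-r_t}t.$$
For $t\le3K$, bound the numerator by $\mu^*(t)$. For $t>3K$, with $h$ and $\beta$ those of the pulled arm,
$$\mu^*(t)-r_t\le\big[\mu^*(t)-\mu^*(n)\big]+n\gamma_{I_t}(h)+\min\{1,2\beta\}+\mathbf 1_{E_t}+\mathbf 1_{E'_t}.$$
Here $E_t$ is the event that a fixed arm attaining $\mu^*(n)$ has some pair that is not $n$-accurate. The event $E_t'$ is that $(I_t,h)$ is not $n$-accurate. Each pair $(i,h)$ is the pulled pair in at most three rounds. We sum the five terms with weights $1/t$.

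1. *Delay, including the first $3K$ rounds.* For a level $x\in(0,1]$, let $p$ be the first index with $\mu^*(p)\ge x$, if there is one. This level contributes only when $p\le t\le3Kp$. Integrating over $x$ gives at most $1+\ln(3K)$.
2. *Slope.* Since $n/t\le2/K$, the sum is at most $(6/K)\sum_i\sum_h\gamma_i(h)\le6$.
3. *Bonus.* Consider $2^jK<t\le2^{j+1}K$ with $j\ge1$. These rounds have total weight at most 1. At most $3K2^{4j/5}$ of them have $h\le2^{4j/5}$, and those have weight at most $3\cdot2^{-j/5}$. In the others, $\beta=O(\sigma\sqrt j\,2^{-j/5})$. The sum over $j$ is $O(1+\sigma)$.
4. *The events $E_t$.* We have $\mathbb P(E_t)\le7/n\le7K/t$, so the expected sum is at most $7/3$.
5. *The events $E'_t$.* A pair that is not $n$-accurate is not $1$-accurate, which has probability at most $4/h^2$. The expected sum is at most $\frac{3}{3K}\sum_i\sum_h4/h^2\le7$.

Adding these bounds gives $\ln K+O(1+\sigma)$.

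**Lower bound.** Let one uniformly random arm always pay 1, and let the others pay 0. Any policy finds this arm by round $t$ with probability at most $t/K$. The average total regret is therefore at least
$$\sum_{T\le K}\nu_0(T)\Big(T-\frac{T(T+1)}{2K}\Big)\ge\ln K-\frac32.\qquad∎$$

**Proposition 5.6(a).** The noiseless version of CURE-UCB pulls each arm once. It then maximizes $\mu_i(k)+\frac{T-t+2}2\gamma_i(k-1)$, where $k$ is the pull count and $\gamma_i(0)=\mu_i(1)$.

Let arm 0 always pay 1, and let $\mu_j(n)=\frac12\min\{1,n/4^j\}$ for $1\le j<K$. If $T\ge8\cdot4^j$, the index of arm $j$ exceeds 1 in every round $t\le4^j$ after initialization. The index of arm 0 equals 1 after its second pull. So arm 0 is pulled at most twice in the first $4^j$ rounds, and the regret is at least $(4^j-2)/2\ge4^j/4$. Each range $8\cdot4^j\le T<32\cdot4^j$ thus adds at least $3/128$ to the total regret.

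**Proposition 5.6(b).** Let arm 1 always pay $1/2$. First let arm 2 always pay 0, and let $e_T$ be its expected number of pulls under $A_T$. We may assume that $\sum_T\nu_0(T)e_T<\infty$, since otherwise the total regret on this instance is already infinite.

Now let arm 2 pay 0 on its first $d$ pulls and 1 afterwards. The two instances agree on the first $d$ pulls of arm 2, so $A_T$ pulls it at most $d$ times with probability at least $1-e_T/d$. For $T\ge4d$, the regret on this event is at least $T/4$. Hence, for any integer $L>4$,
$$J_\mu(A)\ge\sum_{T=4d}^{Ld}\Big(\frac1{4(T+1)}-\frac L4\,\nu_0(T)e_T\Big).$$
The right side tends to $\frac14\ln(L/4)$ as $d\to\infty$, and $L$ is arbitrary. ∎
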